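# Halving the Greedy Ratio for Submodular Maximization over $p$-Matchoids in One Random-Order Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Known single-pass semi-streaming algorithms for submodular maximization under a $p$-matchoid constraint have approximation ratio at least $p$, even when the arrival order is random. We halve the leading constant. With one oracle per matroid, a single random-order pass gives ratio $p/2+O(\sqrt{p\log p})$ for every non-negative submodular objective, monotone or not, in polynomial time for fixed $p$. For linear objectives we obtain $p/2+1+\varepsilon$ in FPT time, which is below $p$ for every $p\ge3$. We also show that these results do not extend to matroid $p$-parity, even with an oracle for the underlying matroid.

## 1 Introduction

Let $f\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ be a submodular function on a ground set of $n$ elements. A *$p$-matchoid* $(\mathcal N,\mathcal I)$ is given by matroids $\mathcal M_j$ on subsets $\mathcal N_j\subseteq\mathcal N$, where each element lies in at most $p$ of the subsets. A set is feasible if its part in each $\mathcal N_j$ is independent in $\mathcal M_j$. Examples include intersections of $p$ matroids and matchings in hypergraphs with edges of size $p$. The task is to find a feasible set of large value.

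Offline, the greedy algorithm has ratio $p+1$ for monotone $f$ [FNW78]. Feldman and Ward [FW26] lowered the leading constant, and Singer and Thiery [ST26] reached $p/2+o(p)$.

We consider a stream that presents the elements once, in uniformly random order. Let $r$ be the largest size of a feasible set. Following Buchbinder, Feldman, Liu and Sarkar [BFLS26], we call an algorithm *semi-streaming* if it uses $r\cdot\mathrm{polylog}(n)$ space for fixed $p$. It is *FPT* if, for fixed $p$ and accuracy, it runs in time $g(r)\cdot\mathrm{poly}(n)$.

For $p$-matchoids, the main theorem of [BFLS26] gives ratio about $1.82p$ in polynomial time and $p+1$ in FPT time. For monotone $f$, Shadravan [Sha20] had obtained $(p+1)/(1-e^{-p-1})$. Aggarwal [Agg26] recently brought the polynomial-time ratios to $p+O(1)$ for all non-negative submodular objectives. None of these results improves the leading constant of greedy.

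### 1.1 Our Results

Throughout, $p\ge2$, and the ratio of an algorithm is the optimum divided by the expected value of its output.

**Theorem 1.1 (Submodular objectives).** *There is a single-pass random-order algorithm for maximizing a non-negative submodular function over a $p$-matchoid with ratio*
$$\frac p2+O\big(\sqrt{p\log p}\big).$$
*It stores $2^{O(p^3\log p)}\,r\log^4 n$ elements and runs in polynomial time for fixed $p$.*

**Theorem 1.2 (Linear objectives).** *For every $\varepsilon>0$, there is a single-pass random-order FPT algorithm for maximizing a non-negative linear function over a $p$-matchoid with ratio $p/2+1+\varepsilon$. It stores $O_{p,\varepsilon}(r\log^2n)$ elements.*

| Objective | [BFLS26], poly | [BFLS26], FPT | [Agg26], poly | This paper |
|---|---|---|---|---|
| Linear | $\approx1.69p$ | $p$ | $p$ | $p/2+o(p)$, poly; $p/2+1$, FPT |
| Monotone | $\approx1.82p$ | $p+1$ | just below $p+1$ | $p/2+o(p)$, poly |
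| Non-monotone | $\approx1.82p$ | $p+1$ | below $p+2$ for $p\ge4$ | $p/2+o(p)$, poly |

*Table 1: Single-pass random-order ratios for $p$-matchoids, omitting $\varepsilon$.*

**Access to the constraint.** Like [Sha20], we use a separate independence oracle for each matroid. The algorithms of [BFLS26, Agg26] need only one oracle for the whole constraint. With only that oracle, no semi-streaming algorithm has ratio below $p$ [Agg26, Theorem 4(i)], so stronger access is necessary.

**Dependence on $p$.** Our memory bounds are exponential in a polynomial of $p$, whereas the earlier bounds are polynomial in $p$. The constant in the error term of Theorem 1.1 is large, so that theorem is an improvement for large $p$. Theorem 1.2 is an improvement for every $p\ge3$.

### Techniques

We use two tools. The first lets us design algorithms in terms of independent samples. It builds on the idea of offering stored elements again, due to Agrawal, Shadravan and Stein [ASS19].

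**Proposition 1.3 (Adaptive sampling).** *Fix $\lambda_1,\dots,\lambda_m>0$ with sum at most $1$. Consider a process that draws sets $R_1,\dots,R_m$ in turn. Given the earlier sets, $R_t$ contains each element $e$ independently with a probability $a_t(e)\le\lambda_t$ that is computable from $e$ and $R_1,\dots,R_{t-1}$. One random-order pass can generate these sets with exactly this joint distribution, while retaining only their elements.*

The second tool finds substitutes in a sample for elements outside it. It adapts the branching construction of representative sets by Huang and Ward [HW20].

**Proposition 1.4 (Substitutes).** *Consider matroids on subsets of a set $E$, with each element in at most $q$ of them. Give matroid $j$ a penalty $\beta_j\in[0,\infty]$, give element $e$ a score $v(e)\in\mathbb R$, and let*
$$\varphi(e\mid T)=v(e)-\sum_{j:\,e\in\operatorname{span}_j(T)}\beta_j .$$
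*For every $k\ge0$, one can assign to each $R\subseteq E$ a* core *$C(R)\subseteq R$ and a set of* violators *$V(R)\subseteq E\setminus R$ such that:*

- *(a) $|C(R)|\le(q+1)^{qk}$.*
- *(b) Deleting an element of $R\setminus C(R)$ from $R$ changes neither the core nor the violators.*
- *(c) If $o\in E\setminus V(R)$, $T\subseteq E$, $|T|\le k$ and $\varphi(o\mid T)>-\infty$, then some $d\in C(R)$ has $\varphi(d\mid T)\ge\varphi(o\mid T)$.*

*For fixed $q$ and $k$, the core and the membership of a given element in $V(R)$ are computable from $R$ in polynomial time.*

Our main algorithm performs local search while lowering a threshold, a scheme used offline by Singer and Thiery [ST26]. A move replaces one element by up to $p$ elements. Its acceptance rule adds a threshold term to the doubling rule of Chakrabarti and Kale [CK15].

The elements of a useful move arrive separately, and each may look useless on arrival. We handle this by doubling the sampling probability of violators, as in Clarkson's method [Cla95] and its streaming use by Assadi [Ass24]. Most optimal elements then either have substitutes or are sampled at a rate independent of $n$.

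For elements of the second kind, we must show that local optimality against a sample carries over to the unsampled elements. We compare runs with and without a single element, in the spirit of [BENW16]. This succeeds because everything our search ever inserts weighs at most twice its final solution. As in [FKK18], subsampling also takes care of non-monotonicity.

Theorem 1.2 combines the same tools with Berman's squared-weight potential [Ber00]. Sections 3 and 4 prove the two theorems, and Section 5 proves the propositions.

**Additional result.** The bounds of [BFLS26, Agg26] in Table 1 also hold for matroid $p$-parity. Ours cannot. As in [BFLS26], a *non-encoding* algorithm may query and output only elements that it stores, and cannot recover a discarded element.

**Theorem 1.5.** *Every non-encoding single-pass random-order algorithm with ratio $p-\varepsilon$ for unweighted matroid $p$-parity stores at least $\varepsilon n/p^4$ elements. This holds for instances of rank $p$, even with an independence oracle for the underlying matroid.*

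## 2 Preliminaries

We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $x^+=\max\{x,0\}$. Elements have distinct identifiers, which fix an order for breaking ties. The algorithm knows $n\ge2$ and $r$. It has a value oracle for $f$, which it may query on any set of stored elements.

### Submodular Functions

**Lemma 2.1.** *Let $f$ be non-negative and submodular, and let $O$ be a fixed set.*

- *(a) [FMV11, Lemma 2.2] If a random $B\subseteq O$ contains each element of $O$ with probability $x$, then $\mathbb E f(B)\ge xf(O)$.*
- *(b) [BFNS14, Lemma 2.2] If a random $B\subseteq\mathcal N$ contains each element with probability at most $x$, then $\mathbb E f(O\cup B)\ge(1-x)f(O)$.*

### Matroids

Each element arrives with the list of its matroids. We ignore infeasible singletons. We assume that every element lies in at least one matroid, adding a free matroid if necessary. The rank $r_j(X)$, the span $\operatorname{span}_j(X)$, and independence and contraction of $X$ in $\mathcal M_j$ all refer to $X\cap\mathcal N_j$. The symbol $\bot$ is a dummy element of weight $0$, with $S-\bot=S$.

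The next lemma is Brualdi's bijective exchange theorem [Bru69], applied after extending both sets to bases.

**Lemma 2.2.** *For disjoint independent sets $B,Y$ of a matroid, there is a map $\sigma\colon Y\to B+\bot$ such that $B-\sigma(y)+y$ is independent for every $y\in Y$, and each element of $B$ has at most one preimage.*

### Importances

Both algorithms give each element an *importance* $\pi(e)$, initially $1/n$. A *round* draws a sample $R$ containing each $e$ independently with probability $\lambda\pi(e)$. It then determines a core $C(R)\subseteq R$ and a set of violators $V(R)$ disjoint from $R$, and sets $\pi(e)\gets\min\{1,2\pi(e)\}$ for every violator.

An element is *marked* once $\pi(e)=1$. This happens after $\tau=\lceil\log_2n\rceil$ violations. Importances are not stored. They are recomputed on demand by replaying the algorithm on the stored samples.

The following is a form of the standard sampling lemma [Cla95, GW01].

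**Lemma 2.3.** *If the core and violators of a round satisfy Proposition 1.4(b), then the round increases $\sum_e\pi(e)$ by at most $\mathbb E|C(R)|/\lambda$ in expectation.*

*Proof.* Condition on the past. If $e\in V(R)$, then $e\notin R$, so $e\in V(R-e)$. The last event is independent of whether $e\in R$. Hence
$$\lambda\pi(e)\Pr[e\in V(R)]\le\Pr[e\in R\text{ and }e\in V(R-e)]\le\Pr[e\in C(R)],$$
where the second inequality uses (b). Sum over $e$. ∎

## 3 Algorithm for Submodular Objectives

In this section we prove Theorem 1.1. Until Section 3.5, assume that we know a number $M>0$ with $f(e\mid\varnothing)\le M$ for all $e$. Set
$$K=\max\Big\{8,\big\lceil\sqrt{p/\ln p}\,\big\rceil\Big\},\quad\gamma=\frac1K,\quad I=K(\tau+2),\quad\lambda=\frac{\gamma}{2(I+1)\tau},\quad\theta_i=\frac{2M}{(1+\gamma)^i}.$$
Note that $\theta_{i+K}\le\theta_i/2$.

The algorithm keeps a feasible set $S$ and the set $A\supseteq S$ of all elements inserted since the last restart. Each $d\in A$ has a weight $w(d)$.

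A *$\theta$-move* is a pair $(s,D)$ with $s\in S+\bot$, $D\subseteq\mathcal N\setminus A$ and $1\le|D|\le p$, such that
$$(S-s)\cup D\in\mathcal I\qquad\text{and}\qquad f(D\mid A)\ge\theta|D|+2w(s).\tag{1}$$
To apply it, delete $s$ from $S$. Then, for each $d\in D$ in order, set $w(d)=f(d\mid A)$ and add $d$ to both $S$ and $A$. Moves are ordered by $|D|$, with ties broken by a fixed order on pairs.

> **Algorithm 1.** Repeat the following *epoch* $K$ times, keeping the importances from one epoch to the next.
>
> 1. Draw $Z$, containing each marked element independently with probability $\gamma/2$. Set $S\gets\varnothing$ and $A\gets\varnothing$.
> 2. For $i=0,\dots,I$, and for $t=1,\dots,\tau$, perform round $(i,t)$:
>    - Draw $R$, containing each $e$ independently with probability $\lambda\pi(e)$.
>    - While there is a $\theta_i$-move with $D\subseteq Z\cup R$, apply the first one.
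>    - Double the importances of the violators, capping them at $1$.
>
> Return the best of the $K$ final sets $S$.

The violators are defined from the sets $S$ and $A$ after the moves of the round. For each $s\in S+\bot$ we generate a family of *partial moves*, starting with $\varnothing$. For each partial move $D$ with $|D|<p$, apply Proposition 1.4 with:

- the ground set $\mathcal N\setminus A$ and the sample $R\setminus A$;
- the matroids $\mathcal M_j/(S-s)$, all with penalty $\infty$;
- the score $v(e)=f(e\mid A\cup D)$, and $k=p-1$.

For every $d\notin D$ in the resulting core, $D+d$ is also a partial move for $s$.

The violators of the round are the violators of all these applications. The core of the round consists of all their cores and the elements inserted during the round. Note that $Z$ affects the violators only through the moves.

The upper bounds on the sampling rates sum to $\gamma$ in each epoch, and so to $1$ overall. Proposition 1.3 therefore implements Algorithm 1 in one pass.

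### 3.1 Weights and Space

Let $\theta(d)$ be the threshold of the move that inserted $d$.

**Lemma 3.1.** *If $(s,D)$ is applied when the current set is $A$, then $f(D'\mid A)\le f(D\mid A)$ for all $D'\subseteq D$, and $w(d)\ge\theta(d)$ for all $d\in D$. At the end of an epoch,*
$$\sum_{d\in A}\theta(d)\le w(S)\le f(S),\qquad w(A)\le2w(S),\qquad f(A)\le2f(S).$$

*Proof.* The applied move has minimum size, and weights are non-negative by induction. So every proper subset $D'$ of $D$ has $f(D'\mid A)\le\theta|D'|+2w(s)$. By (1),
$$f(D\mid A)-f(D'\mid A)\ge\theta|D\setminus D'|.$$
This gives the first claim. Taking $D'=D-d$ and using submodularity gives the second.

Summing (1) over the moves gives $w(A)\ge\sum_{d\in A}\theta(d)+2w(A\setminus S)$. Equivalently,
$$w(S)\ge\sum_{d\in A}\theta(d)+w(A\setminus S).$$
Also $f(A)=f(\varnothing)+w(A)$, and $f(S)\ge f(\varnothing)+w(S)$ by submodularity. The remaining claims follow. ∎

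**Lemma 3.2.** *The expected total size of the samples is $2^{O(p^3\log p)}r\log^4n$.*

*Proof.* A move with $s=\bot$ or $|D|\ge2$ increases $|S|$ by at least $|D|/2$. Such moves insert at most $2r$ elements per epoch. Every other move replaces one element by one of at least twice its weight. Weights lie in $[\theta_I,M]$, so an epoch inserts $O(r\log n)$ elements.

By Proposition 1.4(a), each round has $2^{O(p^3\log p)}r$ further core elements. Deleting an element outside the core from $R$ changes neither the moves nor the partial moves nor the violators. Hence Lemma 2.3 applies.

There are $O(K^2\log^2n)$ rounds, and $1/\lambda$ is twice their number. So the final value of $\sum_e\pi(e)$ has expectation $2^{O(p^3\log p)}r\log^4n$. This bounds the expected total sample size, because importances never decrease and the rate bounds sum to $1$. ∎

### 3.2 Partitioning the Optimum into Tests

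Let $O$ be an optimal solution. In Sections 3.2–3.4 we fix an epoch and an index $t\in[\tau]$, and condition on all earlier epochs. From now on, $S$ and $A$ denote the sets at the end of this epoch.

*Checkpoint $i$* is the end of round $(i,t)$, and $S_i,A_i$ are the sets at that time. Since $\theta_0>M$, we have $A_0=\varnothing$.

A *test* is a triple $(i,s,X)$ with $s\in S_i+\bot$, $X\subseteq O\setminus A$, $|X|\le p$ and $(S_i-s)\cup X\in\mathcal I$. Let $\Lambda=8(1+\log_2K)$. The next lemma is the source of the factor $p/2$.

**Lemma 3.3.** *There is a family $\mathcal T$ of tests whose sets $X$ partition $O\setminus A$, such that*
$$\sum_{(i,s,X)\in\mathcal T}\theta_i|X|\le(1+\gamma)\frac p2\,w(S)+2M\qquad\text{and}\qquad\sum_{(i,s,X)\in\mathcal T}w(s)\le\Lambda w(S).$$
*The family depends on the run only through the moves and the rounds in which they were applied.*

*Proof.* All choices below are made by a fixed rule.

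**Hits.** Replay the moves. For each $j$, maintain a set $L_j$, initially $(O\setminus A)\cap\mathcal N_j$, whose union with the current solution is independent in $\mathcal M_j$. Deletions preserve this property. If an insertion creates a circuit, the circuit is unique and meets $L_j$. Remove one of its elements from $L_j$, and say that this element is *hit* in $\mathcal M_j$. Each inserted element causes at most $p$ hits.

For $o\in O\setminus A$, let $a$ and $b$ be the first checkpoints by which $o$ has at least one hit and at least two hits, respectively. They are $\infty$ if there is no such checkpoint, and we put $\theta_\infty=0$. Thus $1\le a\le b$. Let $g(o)=(\theta_a+\theta_b)/2$.

An element inserted by checkpoint $i$ has $\theta(d)\ge\theta_i$. Therefore
$$\sum_{o\in O\setminus A}g(o)\le\frac p2\sum_{d\in A}\theta(d)\le\frac p2\,w(S).\tag{2}$$

**Choosing a checkpoint for $o$.** There are three cases.

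1. If $a>K\tau$, use the test $(K\tau,\bot,\{o\})$. These tests contribute at most $n\theta_{K\tau}\le2M$ to the first sum.
2. If $a=b\le K\tau$, use the test $(a-1,\bot,\{o\})$. Its threshold is $(1+\gamma)g(o)$.
3. Otherwise let $b'=\min\{b,a+2K\}$, so that $a<b'\le I$. Let $h\ge1$ be the least power of two with $4h\ge b'-a$. Let $i$ be the largest multiple of $h$ smaller than $b'$. Put $o$ in the group $Y_{i,h}$.

The triples in the first two cases are tests because $o$ has no hit at the stated checkpoint.

In the third case, either $h=1$ or $2h<b'-a$. Both give $h\le K$ and $2i\ge a+b'-1$. Hence
$$i-4h<a\le i<b\qquad\text{and}\qquad\theta_i\le(1+\gamma)\sqrt{\theta_a\theta_{b'}}\le(1+\gamma)g(o).\tag{3}$$
The last inequality is the AM–GM inequality if $b'=b$. If $b'=a+2K$, it follows from $\theta_{a+K}\le\theta_a/2$.

By (2), the first bound of the lemma holds once each $Y_{i,h}$ is split into tests at checkpoint $i$.

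**Splitting a group.** Let $i_0=\max\{0,i-4h\}$. By (3), each member of $Y_{i,h}$ has no hit at checkpoint $i_0$ and exactly one hit at checkpoint $i$. Let $Y^j$ consist of the members whose hit is in $\mathcal M_j$, and take $L_j$ at checkpoint $i$.

Contract $(S_i\cap S_{i_0})\cup L_j$ in $\mathcal M_j$. In the resulting matroid, $Y^j$ is independent by the invariant at checkpoint $i_0$. So is $(S_i\setminus S_{i_0})\cap\mathcal N_j$, by the invariant at checkpoint $i$. Lemma 2.2 gives a map
$$\sigma\colon Y^j\to\big((S_i\setminus S_{i_0})\cap\mathcal N_j\big)+\bot$$
such that $(S_i-\sigma(y))\cup L_j+y$ is independent in $\mathcal M_j$ for every $y\in Y^j$. Together, these maps define $\sigma$ on all of $Y_{i,h}$.

If $\sigma(y)=\bot$, then $(i,\bot,\{y\})$ is a test. For $s\in S_i\setminus S_{i_0}$, let $X=\sigma^{-1}(s)$. This set has at most one member in each $Y^j$, and none unless $s\in\mathcal N_j$. All other members of $X\cap\mathcal N_j$ lie in $L_j$. So $|X|\le p$, and $(i,s,X)$ is a test.

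Finally, fix $h$ and an element $s$ inserted between checkpoints $u-1$ and $u$. It is used only by groups $Y_{i,h}$ in which $i$ is one of the four multiples of $h$ in $[u,u+4h)$, and at most once by each. There are at most $1+\log_2K$ values of $h$. The second bound now follows from $w(A)\le2w(S)$. ∎

### 3.3 Elements That Have Substitutes

Substitutes for several optimal elements may overlap in value. We account for this by conditioning on a set of substitutes, in the analysis only.

**Lemma 3.4.** *Let $(i,s,X)$ be a test, and let $X'\subseteq X$ contain no violator of round $(i,t)$. The sample $R$ of that round has a subset $W$ such that*
$$\sum_{o\in X'}\big(f(o\mid A_i\cup W)-(1+\gamma)\theta_i\big)^+\le2(K+1)w(s),$$
*and $f(W\mid B)\le2(K+1)w(s)$ for every $B\supseteq A_i$.*

*Proof.* Start with $D=\varnothing$ and $Y=X'$. We maintain that $D$ is a partial move for $s$, that $D$ and $Y$ are disjoint with total size $|X'|$, and that $(S_i-s)\cup D\cup Y\in\mathcal I$.

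Suppose some $o\in Y$ has $f(o\mid A_i\cup D)>(1+\gamma)\theta_i$. Apply Proposition 1.4(c) for the pair $s,D$, with $T=(D\cup Y)-o$. It gives a core element $d$ with
$$f(d\mid A_i\cup D)\ge f(o\mid A_i\cup D)$$
that is spanned by $(S_i-s)\cup T$ in no matroid. In particular, $d\notin T$. Remove $o$ from $Y$ and add $d$ to $D$. This preserves the invariants.

When no such $o$ remains, let $W=D$ and $z=f(W\mid A_i)$. By construction, $z\ge(1+\gamma)\theta_i|W|$. No move inside $R$ is available at the checkpoint, so $z\le\theta_i|W|+2w(s)$. Together these give $z\le2(K+1)w(s)$.

Elements still in $Y$ contribute nothing to the sum. A replaced element contributes at most the score of its substitute, and these scores sum to $z$. The scores are positive, so submodularity also gives $f(W\mid B)\le z$, even if $B$ meets $W$. ∎

### 3.4 Marked Elements

Let $O_{<o}$ consist of the elements of $O$ that precede $o$ in the fixed order, and define
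$$c(o,B)=f(o\mid B\cup O_{<o}).$$
Then $f(O\cup B)=f(B)+\sum_{o\in O}c(o,B)$, and $c(o,B)^+$ is non-increasing in $B$. By optimality of $O$, we have $c(o,\varnothing)\ge f(o\mid O-o)\ge0$. Also $\sum_o c(o,\varnothing)\le f(O)$.

Let $H$ be the set of elements marked at the start of the epoch. If $o$ lies in the test $(i,s,X)\in\mathcal T$, let $x(o)=(c(o,A)-\theta_i)^+$. For $o\in O\cap A$, let $x(o)=0$.

**Lemma 3.5.** $\ \mathbb E\sum_{o\in O\cap H}x(o)\le4K(\Lambda+1)\,\mathbb Ew(S)$.

*Proof.* We first bound the contribution of the sampled elements. For a test $(i,s,X)\in\mathcal T$, let $D=\{o\in X\cap Z:x(o)>0\}$. No move inside $Z$ is available at checkpoint $i$. With submodularity, this gives
$$\sum_{o\in D}c(o,A)\le f(D\mid A_i)\le\theta_i|D|+2w(s).$$
Summing over the tests,
$$\sum_{o\in O\cap Z}x(o)\le2\Lambda w(S).\tag{4}$$

For $o\in O\cap A$, let $A^o$ be the set of elements inserted before the move that inserted $o$, and let $u(o)=c(o,A^o)^+$. For other $o\in O$, let $u(o)=0$.

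Consider a move $(s,D)$ applied when the inserted set was $A'$, and let $D'=\{o\in D\cap O:u(o)>0\}$. By submodularity and Lemma 3.1,
$$\sum_{o\in D'}u(o)\le f(D'\mid A')\le f(D\mid A')=w(D).$$
Hence
$$\sum_{o\in O}u(o)\le w(A)\le2w(S).\tag{5}$$

Now fix $o\in O\cap H$. Generate the samples $R$ using one independent uniform number for each element and round. Fix these numbers and the set $Z-o$. Use subscript $1$ for the run with $o\in Z$, and subscript $0$ for the run with $o\notin Z$.

The two runs agree until the first applies a move that inserts $o$. If it never does, they have the same moves and tests, so $x_0(o)=x_1(o)$. If it does, the final inserted set of the second run contains the set $A^o$ of the first, so $x_0(o)\le u_1(o)$.

In either case, both $x_0(o)$ and $x_1(o)$ are at most $x_1(o)+u_1(o)$. Since $o\in Z$ with probability $\gamma/2$, independently of everything we fixed,
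$$\mathbb Ex(o)\le2K\,\mathbb E\big[\mathbf 1[o\in Z]\,(x(o)+u(o))\big].$$
Sum over $o\in O\cap H$ and apply (4) and (5). ∎

### 3.5 Proof of Theorem 1.1

Let $U$ consist of the elements of $O\setminus H$ that are violators in at least one of the rounds $(0,t),\dots,(I,t)$. Apply Lemma 3.4 to each test of $\mathcal T$, with $X'=X\setminus(H\cup U)$. Let $B$ be the union of $A$ and all the resulting sets $W$. By Lemmas 3.1, 3.3 and 3.4,
$$f(B)\le2f(S)+2(K+1)\Lambda w(S).$$

We have $c(o,B)=0$ for $o\in O\cap A$. An element $o$ in a test $(i,s,X)$ falls into one of three cases:

- if $o\in H$, then $c(o,B)\le\theta_i+x(o)$;
- if $o\in U$, then $c(o,B)\le c(o,\varnothing)$;
- otherwise, $c(o,B)\le f(o\mid A_i\cup W)^+$, which Lemma 3.4 controls.

Adding these bounds gives
$$f(O\cup B)\le\Big((1+\gamma)^2\frac p2+2+4(K+1)\Lambda\Big)f(S)+3M+\sum_{o\in O\cap H}x(o)+\sum_{o\in U}c(o,\varnothing).\tag{6}$$

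Every element of $B$ belongs to a sample of this epoch. So each element lies in $B$ with probability at most $\gamma$, and Lemma 2.1(b) gives $\mathbb Ef(O\cup B)\ge(1-\gamma)f(O)$.

Next, average over all $K\tau$ choices of the epoch and of $t$. Fix an outcome and an element $o$. The epoch in which $o$ becomes marked accounts for at most $\tau$ choices with $o\in U$. The epochs at whose end $o$ is unmarked account for at most $\tau$ such choices in total, since each needs a separate violation. Later epochs account for none. Thus $o\in U$ for at most a $2\gamma$ fraction of the choices.

Let $S^*$ be the output of Algorithm 1. Taking expectations in (6) and using Lemma 3.5 yields
$$(1-3\gamma)f(O)\le\Big((1+\gamma)^2\frac p2+O(K\log K)\Big)\mathbb Ef(S^*)+3M.\tag{7}$$

**Finding $M$.** Read a prefix of length $\mathrm{Bin}(n,\gamma)$, which contains each element independently with probability $\gamma$. Let $M$ be the largest value $f(\{e\})$ in it, or $0$ if it is empty. Run Algorithm 1 on the rest of the stream, giving sampling rate zero to elements with $f(\{e\})>M$. If $M=0$, take $S^*=\varnothing$, which is then optimal among the eligible elements. Return the better of $S^*$ and the best singleton in the whole stream. Let $\mu\ge M$ be the value of that singleton.

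Given the prefix, the rest of the stream is uniformly ordered. So (7) holds with $O$ an optimal set of eligible elements. In expectation, at most $1/\gamma=K$ elements have value above $M$, and deleting one from a set loses at most $\mu$. By Lemma 2.1(a),
$$\mathbb Ef(O)\ge(1-\gamma)\mathrm{OPT}-K\mu.$$
The output has value at least $\mu$. Hence the ratio is at most some $\alpha\ge2$ with
$$\alpha=\frac p2+O\Big(\frac pK+K\log K\Big)=\frac p2+O\big(\sqrt{p\log p}\big).$$

**Space and time.** Abort and return $\varnothing$ if the total sample size exceeds $\alpha^2$ times the bound of Lemma 3.2. By Markov's inequality, this loses at most $\mathrm{OPT}/\alpha^2$ in expectation, so the ratio is at most $\alpha+2$.

There are polynomially many rounds and moves, and a move is found by trying $n^{O(p)}$ pairs. The algorithm, including the replays that compute importances, therefore runs in polynomial time for fixed $p$. ∎

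## 4 Algorithm for Linear Objectives

In this section we prove Theorem 1.2. Assume $\varepsilon<1/2$. Ignore elements of weight zero, and round the other weights down to powers of $1+\varepsilon$. Here $w$ denotes the rounded weights.

> **Algorithm 2.** Let $\rho=\tau\lceil1/\varepsilon\rceil$ and $\lambda=\varepsilon/\rho$.
>
> 1. Perform $\rho$ rounds. In each, draw $R$ with rates $\lambda\pi(e)$. Let $S$ be the first feasible subset of $R$, in a fixed order, that maximizes $\sum_{e\in S}w(e)^2$. Update the importances of the violators.
> 2. Draw a last sample, containing each marked element independently with probability $1-\varepsilon$.
> 3. Return a maximum-weight feasible subset of the union of all samples.

We now define the violators. For $s\in S$, let $\omega_\ell=w(s)(1+\varepsilon)^{1-\ell}$. Let $m$ be the least positive integer with $p^2\omega_m^2\le\varepsilon w(s)^2$; it depends only on $p$ and $\varepsilon$. Define
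$$
\begin{aligned}
P_0&=\{b\in S:w(b)>w(s)\}, & \beta_0&=\infty,\\
P_\ell&=\{b\in S-s:w(b)\ge\omega_\ell\}, & \beta_\ell&=\omega_\ell^2-\omega_{\ell+1}^2\qquad(1\le\ell<m),\\
P_m&=S-s, & \beta_m&=\omega_m^2.
\end{aligned}
$$
For each $s$, apply Proposition 1.4 to the ground set $\mathcal N\setminus S$ and the sample $R\setminus S$. Use the scores $w(e)^2$, the matroids $\mathcal M_j/P_\ell$ with penalties $\beta_\ell$, and $k=p-1$. Apply it once more with the matroids $\mathcal M_j/S$, infinite penalties and $k=0$.

The violators of the round are those of all these applications. Its core consists of $S$ and all their cores. The core has size $O_{p,\varepsilon}(r)$, and Lemma 2.3 applies.

To measure what must be deleted from $S$, define for $C\subseteq S$
$$\nu_j(X,C)=|X\cap\mathcal N_j|-r_j(X\cup C)+r_j(C),\qquad\nu=\sum_j\nu_j,$$
$$\kappa(X,C)=\int_0^\infty\nu\big(X,\{b\in C:w(b)\ge x\}\big)\,dx.$$
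By submodularity of rank, $\nu_j$ is superadditive over disjoint sets $X$ and non-decreasing in $C$.

For feasible $X$, these quantities have a greedy description. In each $\mathcal M_j$, start from $X$ and scan $C$ in non-increasing order of weight. Reject an element if it is already spanned, and add it otherwise. A prefix $C'$ suffers $\nu_j(X,C')$ rejections in $\mathcal M_j$. So $\kappa(X,C)$ is the total weight of the rejections, counted with multiplicity, and there are at most $p|X|$ of them. The elements never rejected lie outside $X$ and form a feasible set with it.

**Lemma 4.1.** *Let $s\in S$. Let $X\subseteq\mathcal N\setminus S$ contain no violator, and suppose that $|X|\le p$ and $X\cup P_0\in\mathcal I$. Then*
$$2w(X)\le(1+\varepsilon+|X|)\,w(s)+\kappa(X,S-s).$$

*Proof.* For $D\subseteq\mathcal N\setminus S$, let
$$\Psi(D)=\sum_{d\in D}w(d)^2-\sum_{\ell=0}^m\beta_\ell\,\nu(D,P_\ell),$$
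with $\infty\cdot0=0$. This is finite exactly when $D\cup P_0\in\mathcal I$. In that case the second sum equals $\sum_b\max\{w(b),\omega_m\}^2$, taken over the rejections that $D$ causes in $S-s$.

If $\Psi(T)$ is finite and $e\notin T$, then $\Psi(T+e)=\Psi(T)+\varphi(e\mid T)$. So Proposition 1.4(c) lets us replace the elements of $X$, one at a time, to obtain $D\subseteq R\setminus S$ with $\Psi(D)\ge\Psi(X)$.

Inserting $D$ into $S$ and deleting $s$ and the rejected elements gives a feasible subset of $R$. The choice of $S$ therefore implies $\Psi(D)\le w(s)^2$, and so $\Psi(X)\le w(s)^2$.

The set $X$ causes at most $p^2$ rejections, each of weight at most $w(s)$. Thus
$$\sum_{o\in X}w(o)^2\le(1+\varepsilon)w(s)^2+w(s)\,\kappa(X,S-s).$$
Now sum the inequality $2w(o)\le w(o)^2/w(s)+w(s)$ over $o\in X$. ∎

**Lemma 4.2.** *If $Y\in\mathcal I$ is disjoint from $S$ and contains no violator, then*
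$$2w(Y)\le(1+\varepsilon)w(S)+\kappa(Y,S).$$

*Proof.* List $S$ as $s_1,\dots,s_z$ in non-increasing order of weight, and let $S_t=\{s_1,\dots,s_t\}$. We construct sets $Y=Y_0\supseteq\dots\supseteq Y_z$ with $Y_t\cup S_t\in\mathcal I$.

Fix $t$, write $s=s_t$, and let $J=\{j:s\in\operatorname{span}_j(Y_{t-1}\cup S_{t-1})\}$. For each $j\in J$, successively choose sets
$$Y_{t-1}\supseteq C^j_t\supseteq C^j_{t+1}\supseteq\dots\supseteq C^j_z,$$
where $C^j_u$ is inclusion-minimal subject to $s\in\operatorname{span}_j(C^j_u\cup(S_u-s))$. Since $S$ is feasible, $C^j_z$ is non-empty. Pick $o_j\in C^j_z$.

Let $X=\{o_j:j\in J\}$ and $Y_t=Y_{t-1}\setminus X$. Then $|X|\le|J|\le p$. For $j\in J$, the unique circuit of $Y_{t-1}\cup S_t$ in $\mathcal M_j$ contains $C^j_t$, by minimality. So $Y_t\cup S_t\in\mathcal I$.

For all $j$ and $u$,
$$\nu_j(Y_{t-1},S_u)-\nu_j(Y_t,S_u)\ \ge\ \nu_j(X,S_u)\ \ge\ \nu_j(X,S_u-s).\tag{8}$$
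We claim that one of these inequalities is strict when $j\in J$ and $u\ge t$. By minimality, $C^j_u+s$ is a circuit of $\mathcal M_j/(S_u-s)$. Hence $C^j_u$ is a circuit of $\mathcal M_j/S_u$.

- If $C^j_u\subseteq X$, then $X\cup(S_u-s)$ spans $s$, and the second inequality is strict.
- Otherwise this circuit meets both $X$ and $Y_t$. Their ranks in $\mathcal M_j/S_u$ then sum to more than the rank of their union, and the first inequality is strict.

Sum (8) over $j$ and integrate over the weight levels. This gives
$$\kappa(Y_{t-1},S)-\kappa(Y_t,S)\ge\kappa(X,S-s)+|X|\,w(s)\ge2w(X)-(1+\varepsilon)w(s).$$
The last step is Lemma 4.1, which applies because $X\cup S_{t-1}\in\mathcal I$.

Finally, $Y_z=\varnothing$. Indeed, an element of $Y_z$ could be added to $S$. The last application of Proposition 1.4 would then give an element of $R\setminus S$ that can be added too, contradicting the choice of $S$. Summing over $t$ completes the proof. ∎

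*Proof of Theorem 1.2.* Let $O$ be optimal for $w$, and let $\Gamma$ be the weight of the output. Choose a round uniformly at random, and let $S$ be its solution. Let $O_1$ consist of the elements of $O$ that appear in some sample. Let $O_2$ consist of the elements of $O\setminus O_1$ that are not violators in the chosen round.

An element that ends up marked misses the last sample with probability $\varepsilon$. Any other element is a violator in at most an $\varepsilon$ fraction of the rounds. Hence
$$\mathbb Ew(O_1\cup O_2)\ge(1-\varepsilon)w(O).$$

Write $\kappa_1=\kappa(O_1,S)$. Each element of $S$ is rejected in at most $p$ matroids, so
$$\kappa_1+\kappa(O_2,S)\le\kappa(O_1\cup O_2,S)\le p\,w(S).$$
Lemma 4.2 then gives
$$2w(O_2)\le(p+1+\varepsilon)w(S)-\kappa_1.$$
We also have $\Gamma\ge w(O_1)$. Extending $O_1$ by the elements of $S$ that it does not reject gives $\Gamma\ge w(O_1)+w(S)-\kappa_1$. Combining the last three inequalities,
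$$2w(O_1\cup O_2)\le(p+\varepsilon)w(S)+2\Gamma\le(p+2+\varepsilon)\Gamma.$$

The rate bounds sum to $1$, so Proposition 1.3 applies. By Lemma 2.3, the expected total sample size is $O_{p,\varepsilon}(r\log^2n)$. Abort if it exceeds $1/\varepsilon$ times this bound, which loses at most $\varepsilon w(O)$ in expectation.

Each exhaustive search then examines $(O_{p,\varepsilon}(r\log^2n))^r\le g(r,p,\varepsilon)\cdot n$ sets for some function $g$, so the algorithm is FPT. The ratio, including the rounding loss, tends to $p/2+1$ as $\varepsilon\to0$. Rescaling $\varepsilon$ proves the theorem. ∎

## 5 Sampling and Substitutes

### 5.1 Proof of Proposition 1.3

Cut the stream into consecutive windows whose lengths are multinomial with probabilities $\lambda_1,\dots,\lambda_m$, and ignore any remainder. Since the order is uniform, each element independently falls in window $t$ with probability $\lambda_t$.

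When $e$ arrives in window $t$, compute
$$b_t(e)=a_t(e)\prod_{u<t}(1-a_u(e)).$$
Put $e$ in $R_t$ with probability $b_t(e)/\lambda_t\le1$, and discard it otherwise. In addition, put each element retained from an earlier window in $R_t$ with probability $a_t(e)$. All coins are independent.

Fix a target sequence of sets, which fixes all the numbers $a_t(e)$. By induction on $t$, the pass generates this sequence exactly when every element, processed with these fixed numbers, receives its prescribed memberships. These events are independent across elements, because each depends only on one element's window and coins.

Suppose the first prescribed membership of $e$ is in $R_t$. Its event has probability $b_t(e)$ times the appropriate factor $a_u(e)$ or $1-a_u(e)$ for each $u>t$. If $e$ has no prescribed membership, its event has probability
$$1-\sum_tb_t(e)=\prod_t(1-a_t(e)).$$
The product over all elements is the probability of the target sequence under the original process. ∎

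### 5.2 Proof of Proposition 1.4

We build a tree. Each node is labelled by a tuple $J=(J_j)_j$, where $J_j$ is independent in matroid $j$. At the root, all the sets are empty. Define
$$\varphi_J(e)=v(e)-\sum_{j:\,e\in\operatorname{span}_j(J_j)}\beta_j.$$
A node ranks the elements with finite $\varphi_J$ by decreasing value, breaking ties by the fixed order. Its *answer* is the first element of $R$ in this ranking, if there is one.

A node of depth less than $qk$ with answer $d$ has one child for each matroid $j$ that contains $d$ and satisfies $d\notin\operatorname{span}_j(J_j)$. The child is obtained by adding $d$ to $J_j$.

Let $C(R)$ be the set of answers. An element is a violator if, at some node, it is ranked strictly before the answer, or it is ranked and there is no answer. No element of $R$ is a violator.

The tree has at most $\sum_{i=0}^{qk}q^i\le(q+1)^{qk}$ nodes. This proves (a) and the running time. Deleting an element that is not an answer leaves the tree unchanged, which proves (b).

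For (c), take a deepest node with $J_j\subseteq\operatorname{span}_j(T)$ for all $j$. There $\varphi_J(o)\ge\varphi(o\mid T)>-\infty$. Since $o$ is not a violator, the node has an answer $d$ with $\varphi_J(d)\ge\varphi_J(o)$.

Suppose that $d\in\operatorname{span}_j(T)\setminus\operatorname{span}_j(J_j)$ for some $j$. Adding $d$ to $J_j$ gives a tuple of independent subsets of the spans of $T$, whose total size is at most $\sum_jr_j(T)\le qk$. The node therefore has depth less than $qk$, and this tuple labels one of its children. That contradicts the choice of the node. Hence $\varphi(d\mid T)=\varphi_J(d)\ge\varphi(o\mid T)$. ∎

## 6 Matroid $p$-Parity Hardness

In matroid $p$-parity, the elements are disjoint bundles of at most $p$ points of one matroid. A set is feasible if the union of its bundles is independent. We prove Theorem 1.5 with a hidden-set construction in the style of [NW78, FNSZ22].

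Let $O\subseteq\mathcal N$ have size $p$. For a non-empty set $X$ with $i=|X\cap O|$ and $j=|X\setminus O|$, define
$$\psi(X)=\begin{cases}p^2-(p-i)(p-j)^+&\text{if }i\ge1,\\ p^2-(p-1)(p+1-j)^+&\text{if }i=0.\end{cases}$$
Let $\psi(\varnothing)=0$.

**Lemma 6.1.** *The function $\psi$ is monotone and submodular. If $|X\cap O|\le1$, then $\psi(X)$ depends only on $|X|$.*

*Proof.* For non-empty $X$ with $i\le1$, both formulas equal $p^2-(p-1)(p+1-|X|)^+$.

When $i=0$, every new element has marginal value $p$ if $j=0$, value $p-1$ if $1\le j\le p$, and value $0$ if $j>p$. When $i\ge1$, a new element of $O$ has marginal value $(p-j)^+$, and any other new element has marginal value $(p-i)\mathbf 1[j<p]$. For both kinds of element, these values are non-negative and non-increasing in $i$ and in $j$. ∎

Call $Y\subseteq\mathcal N\times[p]$ independent if $|Y\cap(X\times[p])|\le\psi(X)$ for every $X\subseteq\mathcal N$. For an integer-valued monotone submodular $\psi$ with $\psi(\varnothing)=0$, this defines a matroid [Sch03, Section 44.6b]. Give element $e$ the bundle $\{e\}\times[p]$.

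The set $O$ is feasible, since $\psi(X)=p|X|$ for $X\subseteq O$. Any pair not contained in $O$ has $\psi=2p-1$ and is infeasible. So the rank is $p$, and every feasible set with two or more elements lies in $O$.

*Proof of Theorem 1.5.* Suppose the algorithm holds at most $m$ elements at any time, including the arriving one. Choose $O$ uniformly at random.

By monotonicity, the independence of $Y\subseteq U\times[p]$ depends only on the values of $\psi$ on subsets of $U$. By Lemma 6.1, while the memory holds at most one element of $O$, all answers agree with those of a fixed oracle that does not depend on $O$.

Fix the arrival order and the algorithm's coins. Run the algorithm with that fixed oracle, stopping if it exceeds its memory. At most $nm$ pairs are ever held together in this run. Each pair lies in $O$ with probability at most $p^2/n^2$.

So, with probability at least $1-mp^2/n$, the real run is identical to this one and never holds two elements of $O$. Its output then has size at most $1$. Hence, for some $O$, the expected output size is at most $1+mp^3/n$.

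Ratio $p-\varepsilon$ requires expected size at least $p/(p-\varepsilon)\ge1+\varepsilon/p$. Therefore $m\ge\varepsilon n/p^4$. ∎
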